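# A SHORT PROOF OF THE RECOVERY THRESHOLD FOR PAIRWISE SELF-REWARDED SOFTMAX UPDATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A softmax policy trained on sampled comparisons from a policy-dependent evaluator finds the optimal action whenever the evaluator's bias dispersion is below a threshold $\Psi_L(\Delta)$. Anonymous (2026) proved this and showed that the threshold is sharp. They also showed that, at equality with positive sensitivity, recovery is guaranteed exactly when there are at most three actions. We give a shorter proof of the whole theorem, including its quantitative counterexample, under the same assumptions. Every case reduces to one test: because the logits have a fixed sum, an action with positive drift takes all the mass once the other logits are bounded above. For recovery, these upper bounds come from one telescoping sum. For failure with four or more actions, they come from a three-term potential that never increases. The proof needs no log-odds expansion, no local analysis at the optimal vertex, and no decay rates. Its only probabilistic tool is the martingale maximal inequality.

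## 1 INTRODUCTION

In self-rewarding training, a model supplies the evaluations from which it learns (Yuan et al., 2024). The policy then affects both which responses are compared and how they are scored. Anonymous (2026) studied this loop for a finite softmax policy and determined how much evaluator bias the sampled pairwise update tolerates. At the critical bias level, two or three actions always recover. Four actions can fail, although the evaluator ranks the optimum first throughout the run.

Fixed-reward theory does not give this result. Gradient bandits converge almost surely when rewards do not depend on the policy (Mei et al., 2023; 2024), and recent work analyzes them through Lyapunov functions (Lattimore, 2026; Jia & Ouyang, 2026). In that setting, the optimum beats each alternative by a fixed margin. A policy-dependent evaluator can reverse individual comparisons even below the threshold (Anonymous, 2026, Appendix F.2).

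The original proof, which is the only one we know of, establishes recovery in two stages. A global stage shows that the policy approaches the optimal vertex infinitely often; at equality this uses a polynomial lower bound on the optimal mass and an integral test. A local stage then traps the policy through a stochastic expansion of the log odds, with a further lemma for score gaps that vanish at the vertex. The counterexample propagates polynomial decay estimates by induction and compares their sums with integrals.

This raises two questions. Can recovery be proved without a local stage? Can the transition at four actions be derived without rates? We answer both by showing only that the losing logits are bounded above.

**Contributions.** The theorems are due to Anonymous (2026). Our contribution is the proof.

1. **Recovery without local trapping.** Two global inequalities for the centered scores, combined with one convergent series, bound every suboptimal logit. At the three-action boundary, the additional input is the identity $\pi_1\pi_2\pi_3=Z^{-3}$, where $Z$ is the softmax normalizer and the logits sum to zero.
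2. **Failure from a monotone potential.** With the noise subtracted from the logits, the quantity $y_1+e^{y_3}+e^{y_4}$ is nonincreasing with high probability from an explicit open set of initial policies. This replaces the decay estimates in the counterexample.
3. **One convergence test.** The same short lemma finishes the argument below, at, and above the threshold. Above it, one construction covers every reward vector and every $L\ge0$.

**Ideas taken from earlier work.** From Anonymous (2026) we keep the subtraction of the noise martingale, the conserved logit sum, and the reciprocal coordinates $e^{-y_i}$. We also keep their telescoping bound (9) and their observation that the logits are bounded if $\sum_t\eta_t/Z_t<\infty$. The reduction of the bias to a segment, the use of the maximizer in $\Psi_L$, the cone-shaped biases, and the critical evaluator are theirs too. Everything we use is proved here.

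Some of these tools also appear for fixed rewards. Mei et al. (2023) split logits into cumulative drift and noise. Lattimore (2026) and Jia & Ouyang (2026) use the conserved sum and $e^{-\theta_i}$, and the latter bound adverse drift by products of suboptimal probabilities. Barzdukas et al. (2026, Lemma A.2) give reciprocal dynamics for softmax gradient flow.

## 2 The Model and the Recovery Threshold

### 2.1 Setup and Assumptions

Let $K\ge2$, and let $\mathcal P_K$ be the probability simplex, with interior $\mathcal P_K^\circ$ and vertices $e_i$. The reward vector $r\in\mathbb R^K$ has a unique maximizer, which we label action 1. Put $\Delta=\min_{j\ne1}(r_1-r_j)>0$, and write $p=\pi_1$ throughout. At a policy $\mu$, the evaluator has mean scores $s_i(\mu)=r_i+b_i(\mu)$.

Start from any $\theta_0\in\mathbb R^K$, and set $\pi_{t,i}=e^{\theta_{t,i}}/Z_t$ with $Z_t=\sum_ie^{\theta_{t,i}}$. Given the history $\mathcal F_t$, the actions $A_t,B_t$ are independent samples from $\pi_t$. The observed contrast is $C_t=s_{A_t}(\pi_t)-s_{B_t}(\pi_t)+\zeta_t$ when they differ, and $C_t=0$ otherwise. The logits follow

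$$\theta_{t+1}=\theta_t+\eta_tg_t,\qquad g_t=\tfrac12C_t(e_{A_t}-e_{B_t}).\tag{U}$$

**Assumptions.** Let $\varepsilon,L\ge0$ and $\mathrm{TV}(\mu,\mu')=\frac12\|\mu-\mu'\|_1$.

(A1) **Dispersion.** $\sigma_b(\mu)^2:=\frac12\sum_{i,j}\mu_i\mu_j(b_i(\mu)-b_j(\mu))^2\le\varepsilon^2$ for all $\mu\in\mathcal P_K$.

(A2) **Sensitivity.** Each contrast $b_i-b_j$ is $L$-Lipschitz on $\mathcal P_K$ with respect to TV.

(A3) **Noise.** When $A_t\neq B_t$, the conditional law of $\zeta_t$ given $(\mathcal F_t,A_t,B_t)$ has mean zero and second moment at most $\sigma^2<\infty$.

(A4) **Steps.** The $\eta_t>0$ are deterministic, with $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$.

An evaluator is *admissible* if it satisfies (A1) and (A2). We write $\eta_{\max}=\sup_t\eta_t$.

### 2.2 The Threshold and the Main Theorem

With $\omega(u)=\sqrt{u(1-u)}$, define

$$\Psi_L(D)=\max_{0\le u\le1}\omega(u)(D-Lu)_+.$$

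**Theorem 1** (Recovery threshold; Anonymous, 2026)**.** *Assume (A1)–(A4) and run* (U).

1. *If $\varepsilon<\Psi_L(\Delta)$, then $\pi_t\to e_1$ almost surely, whatever the number of actions, the evaluator, the noise law, and the full-support initial policy.*
2. *If $L>0$ and $\varepsilon=\Psi_L(\Delta)$, this remains true for $K\in\{2,3\}$. For each $K\ge4$, Theorem 2 gives a counterexample in which action 1 has the strictly largest mean score throughout $\mathcal P_K^\circ$.*
3. *If $\varepsilon>\Psi_L(\Delta)$, then for each $K$ some admissible evaluator and some $w\ne1$ satisfy $\mathbb P(\pi_t\to e_w)\to1$ as $\pi_{0,w}\to1$. For a fixed schedule and variance bound, the limit is uniform over noise laws and over the remaining initial masses.*

## 3 Failure Despite Correct Rankings

The counterexample has a designated suboptimal action 2 and auxiliary actions $3,\dots,K$.

**Critical evaluator.** For $K\ge4$ and $L,\Delta,\gamma>0$, let

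$$r=(\Delta,0,-\gamma,\dots,-\gamma),\quad h=(\Delta-Lp)_+,\quad b_1=-(1-p)h,\quad b_i=ph\ \ (i\ne1).$$

Up to the common offset $ph$, the scores are

$$(d,0,-\gamma,\dots,-\gamma),\qquad d=\min\{\Delta,Lp\}.\tag{1}$$

**Theorem 2** (Failure at equality; Anonymous, 2026)**.** *The critical evaluator has the following properties.*

1. *It is admissible with $\varepsilon=\Psi_L(\Delta)$ and sensitivity $L$, and $s_1>s_j$ on $\mathcal P_K^\circ$ for all $j\ne1$.*
2. *Take a schedule satisfying (A4), a variance bound $\sigma^2$, a number $\rho\in(0,1)$, and a neighborhood $\mathcal N$ of $e_2$. There is a nonempty open set $\mathcal U\subseteq\mathcal N\cap\mathcal P_K^\circ$ such that $\mathbb P(\pi_t\to e_2)\ge1-\rho$ for all $\pi_0\in\mathcal U$ and all noise laws satisfying (A3).*
3. *For each such initial policy and noise law, the following hold together on an event of probability at least $1-\rho$: the policy converges to $e_2$; action 1 enters infinitely many comparisons, whose step sizes have infinite sum; and $\sum_t\eta_t\mathbb E[g_{t,1}\mid\mathcal F_t]$ is finite.*

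## 4 Why Upper Bounds on the Logits Suffice

This section states three facts and outlines how they give both theorems. Appendices A–C contain the complete proofs.

### 4.1 Bias geometry gives two global inequalities

Define the centered scores and the drift by

$$\widetilde s_i(\pi)=\sum_k\pi_k\big(s_i(\pi)-s_k(\pi)\big),\qquad f_i(\pi)=\pi_i\widetilde s_i(\pi).$$

By (A2), the score differences are $L$-Lipschitz on a compact set, so their absolute values have a finite maximum $G$. Hence $|f_i|\le|\widetilde s_i|\le G$, and each $\widetilde s_i$ is Lipschitz in TV with constant $H=L+2G$. Antisymmetry gives $\sum_if_i=0$.

**Key fact 1** (Score bounds)**.** *Suppose $\varepsilon\le\Psi_L(\Delta)$. There are $\kappa,\lambda\ge0$ such that, for all $\pi\in\mathcal P_K$ and $j\ne1$,*

$$\widetilde s_1(\pi)\ge\kappa(1-p)+\lambda p(1-p)^2,\tag{2}$$

$$\widetilde s_j(\pi)\le-\kappa p+H(1-p-\pi_j).\tag{3}$$

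*Here $\kappa>0$ if $\varepsilon<\Psi_L(\Delta)$, and $\lambda>0$ if $L>0$.*

By (3), a suboptimal action can have positive drift only through the mass on other suboptimal actions.

### 4.2 The conserved sum gives a convergence test

Accumulate the drift along the actual trajectory by setting

$$y_0=\theta_0,\qquad y_{t+1}=y_t+\eta_tf(\pi_t).$$

The coordinates of both $g_t$ and $f$ sum to zero, so

$$\sum_iy_{t,i}=\sum_i\theta_{t,i}=\sum_i\theta_{0,i}.\tag{4}$$

For $\delta>0$, define

$$\mathcal E_\delta=\Big\{\sup_{t,i}|\theta_{t,i}-y_{t,i}|\le\delta\Big\},\qquad\Lambda=e^{\delta+G\eta_{\max}}.$$

Adding one constant to all coordinates of $\theta_t$ and $y_t$ changes neither the policies nor $\mathcal E_\delta$. We may therefore choose this constant freely.

**Key fact 2** (Noise costs a bounded factor)**.** *For every initial policy and noise law,*

$$\mathbb P(\mathcal E_\delta^c)\le\frac{G^2+\sigma^2}{2\delta^2}\sum_t\eta_t^2.\tag{5}$$

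*On $\mathcal E_\delta$, for each $t$, each $i$, and each choice of sign, there is an $\alpha\in[\Lambda^{-1},\Lambda]$ with*

$$e^{\pm y_{t+1,i}}-e^{\pm y_{t,i}}=\pm\,\alpha\,\eta_t\,e^{\pm\theta_{t,i}}f_i(\pi_t).\tag{6}$$

**Key fact 3** (Convergence test)**.** *Fix a path in $\mathcal E_\delta$ and an action $k$. Suppose that, for some $c>0$,*

$$\sup_ty_{t,j}<\infty\ \text{ for all }j\ne k,\qquad f_k(\pi_t)\ge c\,\big(\min_i\pi_{t,i}\big)^4\ \text{ for all }t.\tag{7}$$

*Then $y_{t,k}\to\infty$ and $\pi_t\to e_k$.*

### 4.3 One convergent series gives recovery

For $k=1$, the drift condition in (7) follows from (2), so only the upper bounds remain. The positive sequence $e^{-y_{t,1}}$ is nonincreasing, and its decrements are comparable to $\eta_t\widetilde s_1(\pi_t)/Z_t$. These terms therefore have a finite sum.

Below the threshold, this sum controls every decrease of $e^{-y_{t,j}}$ for $j\ne1$. At equality with three actions, (3) gives $f_j\le H\pi_2\pi_3$. The conserved logit sum bounds this product by a multiple of $\widetilde s_1/Z$ whenever $y_j\ge0$. Thus $y_j$ can gain only a finite amount above zero.

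### 4.4 Two auxiliaries give a monotone potential

For the critical evaluator we use

$$V_t=y_{t,1}+e^{y_{t,3}}+e^{y_{t,4}}.$$

While the logits other than $\theta_2$ are bounded above, the first term grows at rate $O(Z^{-2})$. If $a\in\{3,4\}$ has the larger logit, then $e^{y_a}$ falls at a rate at least proportional to

$$e^{\theta_2+2\theta_a}Z^{-2}\ \ge\ e^{\theta_2+\theta_3+\theta_4}Z^{-2}.$$

For a suitable initialization, (4) keeps $\theta_2+\theta_3+\theta_4$ large. The fall then outweighs the growth, and $y_1$ stays bounded. The displayed inequality shows the role of the second auxiliary: it relates $2\theta_a$ to the conserved sum, in which each logit appears only once.

## 5 Discussion and Conclusion

All three regimes follow from the test (7). The table records what takes the place of each part of the original proof.

| Step in Anonymous (2026) | Replacement |
|---|---|
| Exact scalar envelopes and endpoint minimality (Lemma 6) | A bound on one interval, extended by Lipschitz continuity |
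| Log-odds martingale, remainder bounds, and trapping at the optimum (A.2, B.2) | Not needed |
| Endpoint saturation (Lemma 10) | Not needed |
| Growth bounds and integral test (B.1, B.4) | Inequality (10) |
| Decay estimates and integral comparison (C.1) | $V_{t+1}\le V_t$ |
| Trapping above the threshold, with separate cases for $L>0$ and $L=0$ (C.3) | One evaluator, for which each $y_{t,i}$ is monotone |

The original analysis yields more than the threshold theorem, including exposure of every action under every admissible evaluator and exact asymptotic rates. We do not reprove those results, or the ones on full-information and balanced-query updates. The threshold and its dependence on the number of actions can be established without them.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI model (Claude). The proofs have not been machine-checked.

## A Bias Geometry

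*Proof of Key fact 1.* Let $u_0$ attain the maximum in $\Psi_L(\Delta)$. This maximum is positive and $\omega$ is symmetric about $1/2$, so we may take $0<u_0\le1/2$, with $\Psi_L(\Delta)=\omega(u_0)(\Delta-Lu_0)$. Set

$$\kappa=\frac{\Psi_L(\Delta)-\varepsilon}{\omega(u_0)},\qquad\lambda=Lu_0.$$

For a distribution $q$ on $\{2,\dots,K\}$, put

$$\mu_u=ue_1+(1-u)q,\qquad\mathcal A(u)=\sum_jq_j(s_1-s_j)(\mu_u).$$

Since $\mathrm{TV}(\mu_u,\mu_{u'})=|u-u'|$, the function $\mathcal A$ is $L$-Lipschitz. Keeping only the pairs that contain action 1 in (A1), and applying Jensen's inequality, gives

$$\omega(u)\Big|\sum_jq_j(b_1-b_j)(\mu_u)\Big|\le\varepsilon.$$

On $[u_0,1-u_0]$ we have $\omega(u)\ge\omega(u_0)$, and hence $\mathcal A(u)\ge\Delta-\varepsilon/\omega(u_0)=\kappa+Lu_0$. The Lipschitz bound from the two ends of this interval gives, for all $u\in[0,1]$,

$$\mathcal A(u)\ge\kappa+L\min\{u_0,u,1-u\}\ge\kappa+\lambda u(1-u).$$

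Every policy equals $\mu_p$ for some $q$, and $\widetilde s_1(\mu_p)=(1-p)\mathcal A(p)$. This proves (2).

For (3), take $q=e_j$. Then $\widetilde s_j(\mu_p)=-p\mathcal A(p)\le-\kappa p$ and $\mathrm{TV}(\pi,\mu_p)=1-p-\pi_j$. The claim follows because $\widetilde s_j$ is $H$-Lipschitz. □

## B Stochastic Dynamics and Recovery

### B.1 The noise bound and the convergence test

We use the Kolmogorov–Doob maximal inequality (Doob, 1953). For a square-integrable martingale $N$ in a Euclidean space with $N_0=0$, it states that

$$\mathbb P\Big(\sup_t\|N_t\|>\delta\Big)\le\delta^{-2}\sum_t\mathbb E\|N_{t+1}-N_t\|^2.$$

In particular, $N$ is almost surely bounded if the sum is finite.

*Proof of Key fact 2.* By (A3), each of the ordered pairs $(i,k)$ and $(k,i)$ contributes $\frac12\pi_{t,i}\pi_{t,k}(s_i-s_k)(\pi_t)$ to $\mathbb E[g_{t,i}\mid\mathcal F_t]$. Thus $\mathbb E[g_t\mid\mathcal F_t]=f(\pi_t)$, and $\theta_t-y_t$ is a martingale starting at zero. Its increments have second moments at most

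$$\eta_t^2\,\mathbb E\|g_t\|^2=\tfrac12\eta_t^2\,\mathbb EC_t^2\le\tfrac12\eta_t^2(G^2+\sigma^2).$$

The maximal inequality gives (5).

By the mean value theorem, the left side of (6) equals $\pm\eta_tf_i(\pi_t)e^{\pm\xi}$ for some $\xi$ between $y_{t,i}$ and $y_{t+1,i}$. On $\mathcal E_\delta$ we have $|\xi-\theta_{t,i}|\le\delta+G\eta_{\max}$, which proves (6). □

*Proof of Key fact 3.* The sequence $y_{t,k}$ is nondecreasing. Suppose it is bounded. Then all coordinates of $y_t$ are bounded above, so by (4) they are also bounded below. Hence $\theta_t$ is bounded and $\inf_{t,i}\pi_{t,i}>0$. Now (7) and $\sum_t\eta_t=\infty$ force $y_{t,k}\to\infty$, a contradiction.

Therefore $y_{t,k}\to\infty$, and $\pi_{t,j}/\pi_{t,k}\le e^{2\delta+y_{t,j}-y_{t,k}}\to0$ for every $j\ne k$. □

### B.2 A telescoping sum

Assume that $\varepsilon<\Psi_L(\Delta)$, or that $\varepsilon=\Psi_L(\Delta)$ and $L>0$. By (5), almost every path lies in $\mathcal E_\delta$ for some integer $\delta$. Fix such a path. By (2),

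$$f_1\ge(\kappa+\lambda)p^2(1-p)^2\ge(\kappa+\lambda)\big(\min_i\pi_i\big)^4,\qquad\kappa+\lambda>0.$$

By Key fact 3, **recovery follows once $y_{t,j}$ is bounded above for each $j\ne1$.**

Since $e^{-\theta_{t,i}}\pi_{t,i}=1/Z_t$, equation (6) with the minus sign reads

$$e^{-y_{t+1,i}}-e^{-y_{t,i}}=-\alpha_{t,i}\,\frac{\eta_t}{Z_t}\,\widetilde s_i(\pi_t),\qquad\alpha_{t,i}\in[\Lambda^{-1},\Lambda].\tag{8}$$

Summing this for $i=1$, where $\widetilde s_1\ge0$, gives

$$W:=\sum_t\frac{\eta_t}{Z_t}\,\widetilde s_1(\pi_t)\le\Lambda e^{-y_{0,1}}<\infty.\tag{9}$$

### B.3 Recovery below the threshold

*Proof of Theorem 1(1).* Here $\kappa>0$. For $j\ne1$, inequalities (3) and (2) give

$$-\widetilde s_j\ \ge\ \kappa-(\kappa+H)(1-p)\ \ge\ \kappa-(1+H/\kappa)\,\widetilde s_1.$$

Substituting into (8) and summing,

$$e^{-y_{T,j}}\ \ge\ \frac\kappa\Lambda\sum_{t<T}\frac{\eta_t}{Z_t}-\Lambda(1+H/\kappa)W.$$

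If $\sum_t\eta_t/Z_t=\infty$, this shows that $y_{T,j}\to-\infty$. If the sum is finite, then (8) and $|\widetilde s_i|\le G$ bound every $e^{-y_{t,i}}$. All coordinates of $y_t$ are then bounded below, and hence above by (4). In either case $y_{t,j}$ is bounded above. □

### B.4 Recovery at equality with two or three actions

*Proof of Theorem 1(2) for $K\le3$.* Here $\lambda>0$. If $K=2$, then $f_2=-f_1\le0$, so $y_{t,2}$ is bounded above.

Let $K=3$ and $j\in\{2,3\}$. Normalize the logits to have sum zero, so that $\pi_{t,1}\pi_{t,2}\pi_{t,3}=Z_t^{-3}$ for all $t$. Put $c=\frac12e^{\min\{0,\,y_{0,1}\}-\delta}$.

Consider any time at which $y_{t,j}\ge0$, and drop the time index. Since also $y_{t,1}\ge y_{0,1}$, both $p$ and $1-p\ge\pi_j$ are at least $2c/Z$. One of $p$ and $1-p$ is at least $1/2$, so $1/Z\le p(1-p)/c$. Using (3), then this bound, then (2), we obtain

$$f_j\ \le\ H\pi_2\pi_3\ =\ \frac H{pZ^3}\ \le\ \frac H{c^2}\cdot\frac{p(1-p)^2}Z\ \le\ \frac H{c^2\lambda}\cdot\frac{\widetilde s_1}Z.\tag{10}$$

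By (9), the upward steps of $y_{t,j}$ that start from nonnegative values have total size at most $HW/(c^2\lambda)$. A step that starts from a negative value ends below $G\eta_{\max}$. Summing from the last negative value, or from time zero if there is none, gives

$$y_{T,j}\le\max\{y_{0,j},\,G\eta_{\max}\}+\frac{HW}{c^2\lambda}\qquad\text{for all }T.\qquad\square$$

## C Counterexamples at and above the Threshold

Up to a common offset, both evaluators below have bias $\pm h(\mu_k)e_k$ for one action $k$ and a nonnegative $L$-Lipschitz function $h$. Such a bias satisfies (A2), because its contrasts are $0$ or $\pm h(\mu_k)$ and $|\mu_k-\mu'_k|\le\mathrm{TV}(\mu,\mu')$. Its dispersion is

$$\sigma_b(\mu)=\omega(\mu_k)\,h(\mu_k).\tag{11}$$

### C.1 Failure at equality with four or more actions

*Proof of Theorem 2.* Part 1 follows from (11) and (1).

Write $v=\sum_{a\ge3}\pi_a$. The scores (1) have policy mean $pd-\gamma v$, and $0\le d\le Lp$. Hence, at every policy,

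$$0\le f_1\le Lp^2+\gamma pv,\qquad f_2\le\gamma\pi_2v,\qquad f_a\le-\gamma\pi_2\pi_a\quad(a\ge3).\tag{12}$$

In particular, $y_{t,1}$ is nondecreasing and each auxiliary $y_{t,a}$ is nonincreasing.

**Initial policies.** Choose $\delta$ so that the right side of (5) is at most $\rho$. Put $Q=e^2\Lambda$, take $R\ge(K+L/\gamma)Q^K$, and define

$$\mathcal U=\Big\{\pi\in\mathcal P_K^\circ:\ \prod_i\pi_i>R\,\big(\max_{i\ne2}\pi_i\big)^K\Big\}.$$

This set is open and does not depend on the noise law. It contains the policy with mass $u$ on each $i\ne2$ whenever $0<u<1/(R+K)$. Its members satisfy $\max_{i\ne2}\pi_i<1/R$, so $\mathcal U\subseteq\mathcal N$ once $R$ is large enough.

Fix $\pi_0\in\mathcal U$ and a path in $\mathcal E_\delta$. Normalize the logits so that $\max_{i\ne2}\theta_{0,i}=0$, that is, $e^{\theta_{0,i}}=\pi_{0,i}/\max_{k\ne2}\pi_{0,k}$. By (4),

$$\prod_ie^{\theta_{t,i}}>R\qquad\text{for all }t.\tag{13}$$

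**The potential does not increase.** Let $V_t=y_{t,1}+e^{y_{t,3}}+e^{y_{t,4}}$, so that $V_0\le2$. Suppose $V_t\le2$, and drop the time index. Then $y_1\le2$ and every auxiliary coordinate of $y$ is at most zero. Therefore $e^{\theta_i}\le Q$ for all $i\ne2$.

Write $\{a,a'\}=\{3,4\}$ with $\theta_a\ge\theta_{a'}$. Bounding the other $K-3$ factors in (13) by $Q$ gives

$$e^{\theta_2+2\theta_a}\ge e^{\theta_2+\theta_3+\theta_4}\ge RQ^{3-K}\ge(K+L/\gamma)Q^3.$$

Together with (12), this yields

$$f_1\ \le\ \frac{(L+K\gamma)Q^2}{Z^2}\ \le\ \frac{\gamma e^{\theta_2+2\theta_a}}{QZ^2}\ =\ \frac{e^{\theta_a}}Q\,\gamma\pi_2\pi_a\ \le\ \frac{e^{\theta_a}}Q\,|f_a|.\tag{14}$$

In this step $y_1$ rises by $\eta_tf_1$. By (6), the term $e^{y_a}$ falls by at least $\eta_te^{\theta_a}|f_a|/\Lambda$, which is at least $\eta_tf_1$ by (14). The term $e^{y_{a'}}$ does not rise. Hence $V_{t+1}\le V_t\le2$, and by induction these bounds hold at all times.

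**Convergence.** Every $y_{t,i}$ with $i\ne2$ is at most 2. Since $e^{\theta_a}\le Q$, inequality (14) also gives $f_1+f_a\le0$. The drifts sum to zero and the auxiliary drifts are nonpositive, so

$$f_2\ge-f_{a'}\ge\gamma\pi_2\pi_{a'}\ge\gamma\big(\min_i\pi_i\big)^4.$$

Key fact 3 gives $y_{t,2}\to\infty$ and $\pi_t\to e_2$ on $\mathcal E_\delta$. This proves part 2.

**Finite drift and infinite comparison weight.** On $\mathcal E_\delta$, the cumulative conditional drift of action 1 has nonnegative terms and satisfies

$$\sum_t\eta_tf_1(\pi_t)=\lim_ty_{t,1}-y_{0,1}\le2-y_{0,1}.$$

The logit $\theta_{t,1}$ is bounded below and the auxiliary logits are bounded above, so $v_t\le C\pi_{t,1}$ for a constant $C$. By (12), $f_2(\pi_t)\le\gamma C\pi_{t,1}\pi_{t,2}$. Since $y_{t,2}\to\infty$, it follows that $\sum_t\eta_t\pi_{t,1}\pi_{t,2}=\infty$.

Let $I_t$ be the indicator of $\{A_t,B_t\}=\{1,2\}$. The martingale $\sum_{t<T}\eta_t(I_t-2\pi_{t,1}\pi_{t,2})$ has increments bounded by $\eta_t$, so it is almost surely bounded. Thus $\sum_t\eta_tI_t=\infty$ almost surely on $\mathcal E_\delta$, and in particular $I_t=1$ infinitely often. This proves part 3 and completes Theorem 1(2). □

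### C.2 Failure above the threshold

*Proof of Theorem 1(3).* Let $L\ge0$, and let $r$ be any reward vector with minimum gap $\Delta$. Choose $w$ with $r_w=r_1-\Delta$, and set

$$D=\Delta+2\big(\varepsilon-\Psi_L(\Delta)\big)>\Delta,\qquad b(\mu)=\big(D-L(1-\mu_w)\big)_+\,e_w.$$

By (11), the symmetry of $\omega$, and $\omega\le1/2$,

$$\sigma_b(\mu)\le\Psi_L(D)\le\Psi_L(\Delta)+\tfrac12(D-\Delta)=\varepsilon.$$

The evaluator is therefore admissible.

For $j\ne w$ we have $\widetilde s_j(e_w)=r_j-r_w-D\le\Delta-D<0$. By continuity, there are $c,u>0$ such that $1-\pi_w\le u$ implies

$$f_j(\pi)\le-c\pi_j\quad(j\ne w),\qquad\text{and hence}\qquad f_w(\pi)\ge c(1-\pi_w).\tag{15}$$

Fix $\delta>0$, and let $\pi_{0,w}$ be close enough to one that $e^{2\delta}(1-\pi_{0,w})/\pi_{0,w}\le u$. Work on $\mathcal E_\delta$. If (15) holds at all times before $t$, then $y_{t,w}\ge y_{0,w}$ and $y_{t,j}\le y_{0,j}$ for $j\ne w$. Therefore

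$$1-\pi_{t,w}\le\sum_{j\ne w}e^{\theta_{t,j}-\theta_{t,w}}\le e^{2\delta}\,\frac{1-\pi_{0,w}}{\pi_{0,w}}\le u,$$

and (15) holds at time $t$ too. By induction it holds at every time.

Both conditions of Key fact 3 are now met with $k=w$, so $\pi_t\to e_w$ on $\mathcal E_\delta$. The bound (5) tends to zero as $\delta\to\infty$, uniformly over initial policies and noise laws with the given variance bound. This proves the uniform limit. □
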